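\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{The Number of Stages Needed for Optimal Zero-Error Group Testing at Prevalence $a/N^{\beta}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $N$ specimens is contaminated independently with a known probability $p \sim a/N^{\beta}$, where $a, \beta > 0$. The contaminated specimens must be identified with certainty, by error-free tests on arbitrary pools. Papanicolaou estimated the expectation and the variance of the number of tests for a binary search scheme, which takes on the order of $\log N$ stages. We determine how far the number of tests and the number of stages can be reduced together.

Call a scheme optimal if its expected number of tests beyond the first is asymptotically the least possible. We prove that the least number of stages of an optimal scheme is four if
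$1 \leq \beta < \frac{5}{2}\log_2\frac{1+\sqrt{5}}{2} = 1.7356\ldots$, and three for every other $\beta > 0$.
For $\beta > 1$, an optimal three-stage scheme can also have the asymptotically least variance among optimal schemes if and only if $\beta \geq 2\log_2(1+\sqrt{2}) = 2.5431\ldots$. Both thresholds come from a sharp covering inequality for random sets of nearly full entropy.
\end{abstract}
\textbf{Keywords.} Multistage group testing; zero-error identification; binary search scheme; prevalence; cover-free families; entropy.\\\\
\textbf{2020 AMS Mathematics Subject Classification.} 60C05; 05D05; 94A17.

\section{Introduction}
Suppose that $N$ specimens, labeled $1, \ldots, N$, are to be screened. Each one is contaminated with probability $p$ and clean with probability $q := 1-p$, independently of the rest. We write $D$ for the set of contaminated specimens and $K := |D|$. A \emph{pool} is any set of specimens. Its test is positive if it meets $D$, and negative otherwise. The problem of finding $D$ with few tests goes back to Dorfman \cite{Do}; see \cite{A-J-S} for a survey. Throughout the paper
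\begin{equation}
p \sim \frac{a}{N^{\beta}}, \qquad N \to \infty,
\label{I1}
\end{equation}
for fixed $a, \beta > 0$, and we set $n := \log_2 N$.

Papanicolaou \cite{P1}, \cite{P2} studied the scheme which tests the whole collection and then repeatedly halves the contaminated groups. For $\beta \geq 1$ and $N$ a power of $2$, he showed in \cite{P2} that its number of tests $T$ satisfies
\begin{equation}
\EE[T] - 1 \sim \frac{3}{2}\, Np\, n,
\qquad
\VV[T] \sim \frac{9}{4}\, Np\, n^2.
\label{I2}
\end{equation}
For $\beta < 1$ he obtained $\EE[T] = O(Np\,n)$. The scheme has to wait for answers at each of about $n$ levels. We ask how few waits are needed if the constants in \eqref{I2} are, at the same time, to be lowered to their best values.

An \emph{$s$-stage scheme} tests $s$ lists of pools, some possibly empty, one list after another. Each list may depend on $N$, on $p$ and on the answers of the earlier stages. The answers must determine $D$ in every case. Our schemes are deterministic; random pools will serve only to prove that good schemes exist.

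The answer strings of a scheme form a prefix code for $D$. Hence, for any number of stages,
\begin{equation}
\EE[T] \geq N h(p),
\qquad
\EE[T \mid K = k] \geq \log_2 \binom{N}{k},
\label{I3}
\end{equation}
where $h$ is the binary entropy function. (All entropies and divergences are in bits.) It follows that
\begin{equation}
\EE[T] - 1 \geq (1 - o(1))\, H_N,
\qquad \text{where} \ \
H_N := \min\{\beta, 1\}\, Np\, n.
\label{I4}
\end{equation}
For $\beta > 1$ this uses $T \geq 1$ and $\PP\{K = 1\} \sim Np$. We call a scheme (more precisely, a sequence of schemes indexed by $N$) \emph{optimal} if $\EE[T] - 1 \sim H_N$. When $\beta > 1$, this says that a clean collection takes one test, while a contaminated one takes $(1 + o(1)) \log_2 N$ tests on average.

Two-stage schemes have been studied in this model by Knill \cite{K}, by Berger and Levenshtein \cite{B-L}, and by M\'ezard and Toninelli \cite{M-T}. The last paper shows that for $\beta < 1$ they lose a factor of at least $1/\ln 2$. If a small probability of failure is allowed, the information bound can be reached in a bounded number of stages. Damaschke and Sheikh Muhammad \cite{D-M} did this with at most four stages, and two suffice when $K$ is a fixed power $N^{\theta}$, $0 < \theta < 1$ (see \cite{S}, \cite{C-G-H-L}). These results do not settle the zero-error problem. There, an outcome of polynomially small probability can dominate $\EE[T]$, by leaving polynomially many specimens for the last stage.

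In the present work we find the least number of stages of an optimal scheme for every $\beta$. Let $\varphi := (1+\sqrt{5})/2$ and
\begin{equation}
\beta_1 := \frac{5}{2} \log_2 \varphi = 1.7356\ldots,
\qquad
\beta_2 := 2 \log_2 \big(1 + \sqrt{2}\big) = 2.5431\ldots.
\label{I5}
\end{equation}
The answer (Theorem 1) is four for $1 \leq \beta < \beta_1$, and three both for $\beta < 1$ and for $\beta \geq \beta_1$. In particular, it is not monotone in the prevalence. In the case $\beta = 1$ emphasized in \cite{P2}, the loss caused by using only three stages can be an arbitrarily large factor: for $a \leq 1$ their cost is of order $\sqrt{a}\, n$ instead of $a n$. For all $\beta \geq 1$, four stages lower both constants in \eqref{I2} to $1$. For $\beta > 1$, three stages do so exactly when $\beta \geq \beta_2$ (Theorem 2).

The main work is in the lower bounds for three stages. For $\beta > 1$ they depend on the probability that a random set is covered by two independent copies of itself. Such probabilities were introduced by Alon, Gilboa and Gueron \cite{A-G-G}, and their minimum over all distributions was found up to a constant in the exponent by Hunter, Milojevi\'c, Sudakov and Tomon \cite{H-M-S-T}. We need the exact exponent for distributions of nearly full entropy. This is Lemma 3, a supersaturation statement in the spirit of \cite{F-R} and \cite{K-L}. Our constructions, on the other hand, combine standard designs.

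\section{The expectation and the variance of $T$ with few stages}
We say that a specimen \emph{survives} a stage if it belongs to no negative pool of that stage or of an earlier one. Testing all survivors individually always completes the identification of $D$. The first two lemmas are known (see, e.g., \cite{K}, \cite{B-L}, \cite{D-M-T}), and we include their short proofs.

\medskip

\textbf{Lemma 1.} Let $W$ be the set of specimens which survive stage $s-1$ of an $s$-stage scheme. Then stage $s$ contains at least $|W| - K$ pools.

\smallskip

\textit{Proof}. All sets between $D$ and $W$ give the same answers in the first $s-1$ stages, and so they lead to the same last stage. For each $i \in W \setminus D$, that stage must distinguish $W$ from $W \setminus \{i\}$. Hence it contains a pool whose intersection with $W$ is $\{i\}$.
\hfill $\blacksquare$

\medskip

\textbf{Lemma 2.} Consider at most $M$ objects, where $M \geq 2$.

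(a) (\emph{Screening with parameter $k \geq 1$}.) Form $\lceil 4e(k+1) \ln M \rceil$ pools by putting each object in each pool independently with probability $1/(k+1)$. If at most $k$ objects are contaminated, then with probability at least $1 - M^{-3}$ no clean object survives.

(b) (\emph{The antichain test}.) There is a list of $\log_2 M + O(1+\ln \ln M)$ pools whose answers show whether the number of contaminated objects is $0$, $1$ or at least $2$. If it is $1$, they identify the contaminated object.

\smallskip

\textit{Proof}. (a) A given pool contains a given clean object and is negative with probability at least $\frac{1}{k+1}\big(\frac{k}{k+1}\big)^k \geq \frac{1}{e(k+1)}$. So that object survives with probability at most $M^{-4}$.

(b) Take the least even $m$ with $\binom{m}{m/2} \geq M$, and put the objects in distinct sets of $m/2$ out of $m$ pools. In the three cases the number of positive pools is $0$, $m/2$ and more than $m/2$ respectively. In the second case the positive pools are exactly those of the contaminated object.
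\hfill $\blacksquare$

\medskip

We now explain where the numbers \eqref{I5} come from. For $r \in \{1, 2\}$ set
\begin{equation}
F_r(u) := h(2u - 1) + r u\, h\!\left(\frac{1}{2u}\right),
\qquad \frac{1}{2} \leq u \leq 1.
\label{A1}
\end{equation}
Writing $y := 1 - 1/(2u)$, we have
\begin{equation*}
F_r'(u) = \log_2 \frac{(1-u)^2}{(u - \frac12)^2\, y^r},
\end{equation*}
which decreases from $+\infty$ to $-\infty$. Thus $F_r$ attains its maximum at the unique root in $[\frac12, 1]$ of
\begin{equation}
\left(u - \tfrac12\right)^2 y^r = (1-u)^2.
\label{A2}
\end{equation}
For $r = 1$ the root is $\varphi/2$. There $2u - 1 = 1/(2u) = 1/\varphi$ and $h(1/\varphi) = (3 - \varphi) \log_2 \varphi$. For $r = 2$ the root is $(2 + \sqrt{2})/4$. There, with $\sigma := \log_2(1 + \sqrt{2})$, the two terms of \eqref{A1} equal $(1 - 2^{-1/2})\sigma + \frac12$ and $(1 + 2^{-1/2})\sigma - \frac12$. Therefore
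\begin{equation}
\max_u F_r(u) = \beta_r,
\qquad r = 1, 2.
\label{A3}
\end{equation}

For a probability distribution $\nu$ on the subsets of $\{1, \ldots, m\}$, let $H(\nu)$ be its entropy and let
\begin{equation*}
f_r(\nu) := \PP\{X_1 \cup \cdots \cup X_r \subseteq Y_1 \cup Y_2\},
\end{equation*}
where $X_1, \ldots, X_r, Y_1, Y_2$ are independent with distribution $\nu$.

\medskip

\textbf{Lemma 3.} Let $r \in \{1, 2\}$.

(a) If $m$ is even and $\nu$ is uniform on the sets of size $m/2$, then
\begin{equation}
f_r(\nu) \leq (m+1)^{r+2}\, 2^{-(r + 1 - \beta_r) m}.
\label{A4}
\end{equation}

(b) For every sequence of distributions with $m \to \infty$ and $H(\nu) = m - o(m)$,
\begin{equation}
f_r(\nu) \geq 2^{-(r + 1 - \beta_r) m - o(m)}.
\label{A5}
\end{equation}

\smallskip

\textit{Proof}. (a) Fix $Y_1$. The number of choices of $Y_2, X_1, \ldots, X_r$ for which $|Y_1 \cup Y_2| = um$ and all the $X_i$ lie in $Y_1 \cup Y_2$ is
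\begin{equation*}
\binom{m/2}{(u - \frac12) m}^{2} \binom{um}{m/2}^{r} \leq 2^{m F_r(u)}.
\end{equation*}
Sum over the at most $m+1$ values of $u$, and use \eqref{A3} and $\binom{m}{m/2} \geq 2^m/(m+1)$.

(b) We will couple $r+2$ copies of $\nu$ so that the inclusion always holds and the joint entropy is large. The tool is the conditionally independent copy, as used by Zhang and Yeung \cite{Z-Y} and, for Sidorenko's conjecture, by Szegedy \cite{Sz}. Here we iterate it, starting from $r+2$ equal sets.

Identify sets with binary vectors, so that $(X_1, \ldots, X_r, Y_1, Y_2)$ is a word of length $m$ over the alphabet $\{0,1\}^{r+2}$. We follow a distribution $P$ on such words together with a distribution $\pi$ on the alphabet, and we keep track of the divergence $\Delta := \KL(P \,\|\, \pi^{\otimes m})$.

\emph{Step 1: copying.} Let $V$ be one of the $r+2$ components and let $R$ be the tuple of the others. Let $G$ be a Boolean function of $R$, applied coordinatewise in the case of words. To \emph{copy $V$ over $G$} is to replace $P$ and $\pi$ by
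\begin{equation*}
P'(R, V) := P(R)\, P(V \mid G),
\qquad
\pi'(R, V) := \pi(R)\, \pi(V \mid G).
\end{equation*}
The distribution of each single component is unchanged. By the chain rule and the data processing inequality,
\begin{align}
\KL(P' \,\|\, \pi'^{\otimes m})
&= \KL(P_R \,\|\, \pi_R^{\otimes m}) + \KL(P_{V,G} \,\|\, \pi_{V,G}^{\otimes m}) - \KL(P_G \,\|\, \pi_G^{\otimes m})
\nonumber
\\
&\leq 2\, \KL(P \,\|\, \pi^{\otimes m}).
\label{A6}
\end{align}

\emph{Step 2: one round of copies.} For $u \in [\frac12, 1]$ define a distribution $\pi_u$ on the alphabet as follows. The bits $Y_1, Y_2$ are fair and $Y_1 \vee Y_2 = 1$ with probability $u$; this determines their joint distribution. Given $Y_1, Y_2$, the bits $X_i$ are independent. They vanish if $Y_1 \vee Y_2 = 0$, and otherwise each equals $1$ with probability $1/(2u)$. All $r+2$ bits are then fair, and
\begin{equation}
H(\pi_u) = 1 + F_r(u).
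\label{A7}
\end{equation}

Suppose $\pi = \pi_u$. First copy $Y_1$ over $G := (X_1 \vee \cdots \vee X_r) \wedge \neg Y_2$. Under $\pi_u$ the event $G = 1$ forces $Y_1 = 1$, so the relations $X_i \leq Y_1 \vee Y_2$ are preserved. This event has probability
\begin{equation*}
\omega(u) := \left(u - \tfrac12\right)(1 - y^r) = \tfrac12\, (y + \cdots + y^r) < \tfrac12.
\end{equation*}
Given $G = 0$, the bit $Y_1$ vanishes with probability $1/(2(1 - \omega(u)))$. Since $Y_2 = 1$ implies $G = 0$, after the copy the event $Y_1 \vee Y_2 = 1$ has probability
\begin{equation}
\Phi(u) := \frac12 + \frac{1}{4(1 - \omega(u))}.
\label{A8}
\end{equation}
Next copy $X_1, \ldots, X_r$ in turn over $Y_1 \vee Y_2$. This round of $r+1$ copies turns $\pi_u$ into $\pi_{\Phi(u)}$.

The map $\Phi$ is continuous and increasing, and it sends $[\frac12, 1]$ into itself. Hence the sequence $u_0 := \frac12$, $u_{t+1} := \Phi(u_t)$ increases to a fixed point. The equation $\Phi(u) = u$ reads
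\begin{equation*}
\left(u - \tfrac12\right) - \left(u - \tfrac12\right)^2 (1 - y^r) = \tfrac14,
\end{equation*}
which is the same as \eqref{A2}. Therefore
\begin{equation}
F_r(u_t) \to \beta_r,
\qquad t \to \infty.
\label{A9}
\end{equation}

\emph{Step 3: conclusion.} Start with all $r+2$ sets equal to a single sample of $\nu$, and with $\pi = \pi_{1/2}$, under which all bits are equal. Then $\Delta = m - H(\nu)$. Fix $t$ and perform $t$ rounds. We arrive at $\pi = \pi_{u_t}$ and at a coupling $P$ of $r+2$ copies of $\nu$. By \eqref{A6},
\begin{equation*}
\Delta \leq 2^{(r+1)t}\, (m - H(\nu)) = o(m).
\end{equation*}
In particular $\Delta$ is finite, so the inclusion $X_1 \cup \cdots \cup X_r \subseteq Y_1 \cup Y_2$ holds $P$-almost surely.

Let $\bar\pi$ be the distribution under $P$ of the letter at a uniformly chosen position. Superadditivity and convexity of the divergence give $m\, \KL(\bar\pi \,\|\, \pi) \leq \Delta$. So $\bar\pi$ is carried by the support of $\pi$ and tends to $\pi$. Consequently
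\begin{equation*}
H(P) = m \sum_z \bar\pi(z) \log_2 \frac{1}{\pi(z)} - \Delta = m H(\pi) + o(m).
\end{equation*}
Applying the data processing inequality to the event of inclusion, and using \eqref{A7}, we get
\begin{align*}
\log_2 \frac{1}{f_r(\nu)} \leq \KL\big(P \,\|\, \nu^{\otimes (r+2)}\big)
&= (r+2) H(\nu) - H(P)
\\
&\leq \big(r + 1 - F_r(u_t)\big) m + o(m).
\end{align*}
Since $t$ is arbitrary, \eqref{A5} follows from \eqref{A9}.
\hfill $\blacksquare$

\subsection{The expectation of $T$}
Let $\mu_3(N)$ be the minimum of $\EE[T]$ over all three-stage schemes.

\medskip

\textbf{Proposition 1.} If $\beta = 1$, then
\begin{equation}
\liminf_{N \to \infty} \frac{\mu_3(N)}{n} \geq \max\left\{ a + e^{-a} \min\left\{a, \tfrac13\right\},\ \tfrac12 \sqrt{a e^{-a}} \right\} > a.
\label{B1}
\end{equation}
If also $a \leq 1$, then $\limsup \mu_3(N)/n \leq C_0 \sqrt{a}$, where $C_0$ is an absolute constant.

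\smallskip

\textit{Proof}. Consider three-stage schemes whose first stage has $m$ pools. By passing to a subsequence we may assume that $\EE[T]/n$ has a finite limit and that $m/n \to x$. We claim that for every fixed integer $k \geq 1$,
\begin{equation}
\liminf \frac{\EE[T \mid K = 1]}{n} \geq x + k(1 - kx).
\label{B2}
\end{equation}
This is clear if $kx \geq 1$. Otherwise fix $v$ with $0 < v < k(1 - kx)$.

Put two specimens in the same class if they belong to the same first-stage pools. All nonempty subsets $D$ of a class $C$ give the same first-stage answers, and hence lead to the same second stage, with $m_C$ pools, say. Call $C$ \emph{cheap} if $|C| \geq 2^{-m} N/n$ and $m_C \leq vn$.

Let $W$ be the set of survivors of the second stage. As $D$ runs over the $k$-subsets of a cheap class $C$, the set $W \cap C$ takes at most $2^{m_C}$ values, and it always contains $D$. A value of size at most $w$ contains at most a fraction $(w/|C|)^k$ of these $k$-subsets. So at least half of them have $|W| \geq |C|\, 2^{-(m_C + 1)/k}$. It follows that
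\begin{equation*}
\EE|W| \geq \sum_{C \text{ cheap}} \frac12 \binom{|C|}{k} p^k q^N\, |C|\, 2^{-(m_C + 1)/k}
\geq N^{1 - kx - v/k - o(1)} \sum_{C \text{ cheap}} \frac{|C|}{N}.
\end{equation*}
Here $1 - kx - v/k > 0$, while Lemma 1 gives $\EE|W| \leq \EE[T] + Np = O(n)$. Thus the cheap classes contain $o(N)$ specimens. The classes of size below $2^{-m} N/n$ contain at most $N/n$ specimens. Hence, given $K = 1$, the second stage has more than $vn$ pools with probability $1 - o(1)$. This proves \eqref{B2}.

Now use $T \geq m$ when $K = 0$, formula \eqref{I3} when $K \geq 1$, and also \eqref{B2} with $k = 2$ when $K = 1$. Since $K$ is asymptotically Poisson, Fatou's lemma yields
\begin{equation*}
\lim \frac{\EE[T]}{n} \geq a + e^{-a} \big(x + a \max\{1 - 3x, 0\}\big) \geq a + e^{-a} \min\left\{a, \tfrac13\right\}.
\end{equation*}
Next put $b := a e^{-a} < 1$ and $k := \lfloor b^{-1/2} \rfloor$. From $T \geq m$ and \eqref{B2} we get
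\begin{equation*}
\lim \frac{\EE[T]}{n} \geq x + bk(1 - kx) \geq bk \geq \tfrac12 \sqrt{b}.
\end{equation*}
This establishes \eqref{B1}.

For the upper bound let $a \leq 1$. In the first stage test the whole collection and $m := \lceil \sqrt{a}\, n \rceil$ independent uniformly random pools. Stop if $K = 0$. Otherwise let $Z$ be the number of negative random pools, screen all specimens with parameter
\begin{equation*}
\hat k := \left\lceil \frac{2(m + n)}{Z + 1} \right\rceil,
\end{equation*}
and finally test the survivors individually.

Given $K = k$, the variable $Z$ is binomial with parameters $m$ and $2^{-k}$. Therefore
\begin{equation*}
\PP\{Z \geq z \mid K = k\} \leq 2^{m - kz},
\qquad
\EE\left[\frac{1}{Z+1} \,\Big|\, K = k\right] \leq \frac{2^k}{m+1}.
\end{equation*}
If $K > \hat k$, then $K > n$ or $KZ > m + n$. The first event has probability at most $(Np)^{\lfloor n \rfloor}/\lfloor n \rfloor!$, which is smaller than any fixed power of $1/N$ for large $N$. The second has probability at most $1/N$. So the last stage costs $O(1)$ tests on average. Furthermore $\EE[\hat k \mid K = k] \leq 5 \cdot 2^k/\sqrt{a}$ and
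\begin{equation*}
\EE\big[2^K;\, K \geq 1\big] = (1+p)^N - q^N \to e^a - e^{-a} \leq 3a.
\end{equation*}
Hence the second stage costs $O(\sqrt{a}\, n)$ tests on average, with an absolute constant. Some fixed choice of the random pools does at least as well as the average.
\hfill $\blacksquare$

\medskip

Notice that for $a \leq 1/3$ the bound \eqref{B1} exceeds $3a/2$. In that range no three-stage scheme even matches the binary search scheme.

\medskip

\textbf{Proposition 2.} If $\beta \geq \beta_1$, then $\mu_3(N) - 1 \sim H_N$. If $1 < \beta < \beta_1$, then
\begin{equation}
\liminf_{N \to \infty} \frac{\mu_3(N) - 1}{H_N} > 1.
\label{B3}
\end{equation}

\smallskip

\textit{Proof}. We treat the first and second moments together, since the latter is needed in Subsection 2.2. Thus $r \in \{1, 2\}$ below.

Let $\beta > 1$, and consider three-stage schemes which are optimal along some sequence of values of $N$. We may assume that the first stage is not empty. Since $\EE[T] \to 1$ and $\PP\{K = 0\} \to 1$, for large $N$ only one test is made when $D = \varnothing$. This test distinguishes $\varnothing$ from every singleton. Hence the first stage consists of the single pool $\{1, \ldots, N\}$.

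If that pool is positive, the second stage is a fixed list of $m$ pools. Let $X(i) \subseteq \{1, \ldots, m\}$ be the set of those which contain specimen $i$, and let $\nu$ be the distribution of $X(i)$ for a uniformly chosen $i$. For $D \neq \varnothing$ the set of survivors of the second stage is
\begin{equation*}
W = \Big\{ i : X(i) \subseteq \bigcup_{d \in D} X(d) \Big\},
\end{equation*}
and Lemma 1 gives $T - 1 \geq m + |W| - K$. As $\PP\{K = 1\} \sim Np$, optimality implies
\begin{equation*}
m + \EE\big[\, |W| \mid K = 1\big] \leq (1 + o(1))\, n.
\end{equation*}
By Jensen's inequality,
\begin{equation*}
2^{-H(\nu)} \leq \sum_{S} \nu(S)^2 \leq \frac{\EE\big[\, |W| \mid K = 1\big]}{N} = O\left(\frac{n}{N}\right).
\end{equation*}
Since $H(\nu) \leq m$, we conclude that $m \sim n$ and $H(\nu) = m - o(m)$. Thus Lemma 3(b) applies to $\nu$.

If $D = \{d_1, d_2\}$ with $d_1, d_2$ independent and uniform, then the mean of $|W|^r$ is exactly $N^r f_r(\nu)$. Requiring $d_1 \neq d_2$ cannot decrease this mean, because $W$ grows with $D$. Hence
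\begin{equation*}
\EE\big[\, |W|^r \mid K = 2\big] \geq N^r f_r(\nu) \geq N^{\beta_r - 1 - o(1)}.
\end{equation*}
For large $N$ we have $m \geq 2$, so that $T - 1 \geq |W|$ when $K = 2$. Also $\PP\{K = 2\} \sim (Np)^2/2$. Therefore
\begin{equation}
\EE\big[(T - 1)^r\big] \geq Np \cdot N^{\beta_r - \beta - o(1)}.
\label{B4}
\end{equation}
For $r = 1$ this is compatible with optimality only if $\beta \geq \beta_1$. In view of \eqref{I4}, this proves \eqref{B3}.

Conversely, let $\beta \geq \beta_1$. We use a scheme of the form just described, whose last stage tests $W$ individually. Take $m := 2 \lceil (n + \sqrt{n})/2 \rceil$, and let the sets $X(i)$ be independent and uniform among the sets of size $m/2$. With $W := \varnothing$ when $K = 0$, we have
\begin{equation}
T - 1 = m\, \mathbf{1}_{\{K \geq 1\}} + |W|.
\label{B5}
\end{equation}

We first average over the design. Given $K = 1$, the variable $|W| - 1$ is binomial with mean $(N-1)/\binom{m}{m/2} = o(1)$. Given $K = 2$, the $r$-th factorial moment of $|W| - 2$ is at most $N^r f_r(\nu)$. By \eqref{A4} and $\beta_r < r + 1$, this is at most
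\begin{equation*}
(m+1)^{r+2}\, 2^{-(r + 1 - \beta_r)\sqrt{n}}\, N^{\beta_r - 1} = o\big(N^{\beta_r - 1}\big).
\end{equation*}
The event $K \geq 3$ contributes at most $(Np)^3 N^r$ to $\EE\big[|W|^r\big]$. This is $O\big((Np)^2 N^{\beta_r - 1}\big)$, since $r + 2 - \beta_r < 3/2 < \beta$. Altogether,
\begin{equation}
\EE\big[|W|^r\big] = O\Big( Np\, \big(1 + N^{\beta_r - \beta}\big) \Big),
\qquad r = 1, 2.
\label{B6}
\end{equation}
By Markov's inequality, some fixed design satisfies both estimates. For it, \eqref{B5} gives $\EE[T] - 1 \leq Np\, m + O(Np) \sim H_N$.
\hfill $\blacksquare$

\medskip

\textbf{Remark 1.} Lemma 3 is needed on both sides of the threshold. The counting argument of Proposition 1, applied with $k = 2$, rules out only $\beta < 3/2$. The trivial bound $|W| \leq N$ handles the construction only for $\beta \geq 2$.

\medskip

The next proposition adapts to the zero-error setting the idea of first finding $D$ approximately, as in \cite{S-C} and \cite{S}.

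\medskip

\textbf{Proposition 3.} If $0 < \beta < 1$, then $\mu_3(N) \sim H_N$.

\smallskip

\textit{Proof}. Put $\lambda := Np$ and $\ell := \log_2(1/p) \sim \beta n$, and fix a small $\delta > 0$. Call a set \emph{typical} if its size differs from $\lambda$ by at most $\delta^3 \lambda$. Since $\lambda$ grows like a power of $N$, Chernoff's bound shows that $D$ is typical with probability $1 - O(1/N)$.

The first stage has $\lceil (1 + \delta) \lambda \ell \rceil$ pools, and each specimen joins each pool independently with probability $1 - 2^{-1/\lambda}$. Let $\hat D$ be a typical set which would give the observed answers, or $\varnothing$ if there is none.

Fix a typical $D$, and consider a typical $D'$ with $|D \setminus D'| > \delta\lambda$. Put $d := |D' \setminus D|/\lambda$. Then $d$ differs from $|D \setminus D'|/\lambda$ by at most $2\delta^3$, and $\delta/2 \leq d \leq 2$. A single pool distinguishes $D$ from $D'$ with probability
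\begin{equation*}
2^{-|D|/\lambda} \big(1 - 2^{-d}\big) + 2^{-|D'|/\lambda} \big(1 - 2^{-|D \setminus D'|/\lambda}\big) = 1 - 2^{-d} + O(\delta^3).
\end{equation*}
So it fails to do so with probability at most $2^{-d + c\delta^3}$, where $c$ is an absolute constant. The number of sets $D'$ with a given $d$ is at most $2^{|D|} \binom{N}{d\lambda} \leq 2^{d\lambda\ell + O(\lambda)}$. For small $\delta$ we have
\begin{equation*}
d - (1 + \delta)(d - c\delta^3) \leq -\delta^2/4.
\end{equation*}
Hence the probability that some such $D'$ gives the same answers as $D$ is at most $N 2^{-\delta^2 \lambda\ell/4 + O(\lambda)}$. It follows that $|D \setminus \hat D| \leq \delta\lambda$ with probability $1 - O(1/N)$.

In the second stage, screen the specimens outside $\hat D$ with parameter $\lceil \delta\lambda \rceil$ and $M = N$. In the third, test all survivors individually. With probability $1 - O(1/N)$ they all lie in $D \cup \hat D$. Thus, for some fixed choice of the pools,
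\begin{equation*}
\EE[T] \leq (1 + \delta) \lambda\ell + 4e\, \delta\lambda \ln N + O(\lambda).
\end{equation*}
Since $\delta$ is arbitrary, the result follows from \eqref{I4}.
\hfill $\blacksquare$

\medskip

With four stages we can separate the contaminated specimens before searching for them, as in \cite{D-M}, and keep two stages in reserve for the rare failures.

\medskip

\textbf{Proposition 4.} If $\beta \geq 1$, there is a four-stage scheme with
\begin{equation}
\EE[T] - 1 \sim Np\, n,
\qquad
\VV[T] \sim Np\, n^2.
\label{B7}
\end{equation}

\smallskip

\textit{Proof}. Stages three and four are used only if the first two have not determined $D$. They consist of screening all specimens with parameter $\lceil n \rceil$, using fresh random pools, and then testing the survivors. Let $J$ be the number of these tests. Given $D$ and the first two stages, Lemma 2(a) shows that the mean of $J^2$ is $O(n^4)$ if $K \leq n$. We always have $J = O(N)$, and $\PP\{K > n\}$ is smaller than any fixed power of $1/N$. Below, $m \sim n$ is the number of pools in the antichain test with $M = N$.

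Let $\beta > 1$. Test the whole collection and, if it is positive, apply the antichain test. Then
\begin{equation*}
T - 1 = m\, \mathbf{1}_{\{K \geq 1\}} + J\, \mathbf{1}_{\{K \geq 2\}}.
\end{equation*}
Fix the random pools so that $\EE[J^2;\, K \geq 2] = O\big((Np)^2 n^4\big)$. By the Cauchy--Schwarz inequality, $\EE[J;\, K \geq 2] = O\big((Np)^2 n^2\big)$. Since $Np$ decays like a power of $N$, both terms are negligible and \eqref{B7} follows.

Let $\beta = 1$. Divide the specimens into $\lceil n^3 \rceil$ blocks of nearly equal size. In the first stage treat the blocks as objects and screen them with parameter $k := \lceil \ln n \rceil$. This takes $O(\ln^2 n)$ tests. If at most $k$ blocks survive, the second stage applies the antichain test inside each of them; otherwise it is empty.

Consider the event that $K \leq k$, no block contains two contaminated specimens, and no clean block survives. Its complement has probability at most
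\begin{equation*}
\frac{(Np)^k}{k!} + O(n^{-3}) + n^{-9} = O(n^{-3}).
\end{equation*}
On this event two stages determine $D$, and $T = Km + O(\ln^2 n)$. On its complement $T \leq J + O(n \ln n)$, so the complement contributes $O(n)$ to $\EE[T^2]$. Since the moments of $K$ are bounded, we obtain $\EE[(T/n - K)^2] \to 0$. The same holds for some fixed choice of the pools, and \eqref{B7} follows because $\EE[K] \to a$ and $\VV[K] \to a$.
\hfill $\blacksquare$

\medskip

\textbf{Theorem 1.} Under \eqref{I1}, the least $s$ for which an optimal $s$-stage scheme exists is
\begin{equation*}
s =
\begin{cases}
3, & \text{if } \ 0 < \beta < 1, \\
4, & \text{if } \ 1 \leq \beta < \beta_1, \\
3, & \text{if } \ \beta \geq \beta_1.
\end{cases}
\end{equation*}

\smallskip

\textit{Proof}. By Propositions 1--4, it remains to exclude two stages for $\beta < 1$ and for $\beta \geq \beta_1$.

M\'ezard and Toninelli \cite[Theorem 6 and its proof]{M-T} showed the following. For any fixed list of pools, the number of pools plus the expected number of clean survivors is at least $(1 - o(1))\, Np \ln(1/p)/(\ln 2)^2$ as $p \to 0$, uniformly in $N$. For $\beta < 1$, Lemma 1 then gives $\EE[T] \geq (1 - o(1))\, H_N/\ln 2$ for every two-stage scheme.

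For $\beta > 1$, the first nonempty stage of an optimal scheme is the single pool $\{1, \ldots, N\}$, as in the proof of Proposition 2. If only one more stage is available, Lemma 1 gives $T \geq N$ whenever $K = 1$. This contradicts optimality.
\hfill $\blacksquare$

\subsection{The variance of $T$}
The variance alone can be made zero by individual testing, so we minimize it among optimal schemes.

\medskip

\textbf{Theorem 2.} Assume \eqref{I1} with $\beta \geq 1$. Every optimal scheme, with any number of stages, satisfies
\begin{equation}
\VV[T] \geq (1 - o(1))\, Np\, n^2,
\label{C1}
\end{equation}
and some optimal four-stage scheme has $\VV[T] \sim Np\, n^2$. Furthermore:

(a) If $\beta \geq \beta_2$, some optimal three-stage scheme has $\VV[T] \sim Np\, n^2$.

(b) If $\beta_1 \leq \beta < \beta_2$, every optimal three-stage scheme has
\begin{equation}
\VV[T] \geq Np \cdot N^{\beta_2 - \beta - o(1)},
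\label{C2}
\end{equation}
and some optimal three-stage scheme has $\VV[T] = O\big(Np \cdot N^{\beta_2 - \beta}\big)$.

\smallskip

\textit{Proof}. Let $\beta = 1$ and put $t_k := \EE[T \mid K = k]/n$. By \eqref{I3} we have $\liminf t_k \geq k$, while optimality says that $\sum_k \PP\{K = k\}\, t_k \to a$. Since $K$ is asymptotically Poisson with mean $a$, Fatou's lemma forces $t_k \to k$ for every $k$. Using it once more, we get
\begin{equation*}
\liminf \frac{\VV[T]}{n^2} \geq \liminf \sum_k \PP\{K = k\} \left( t_k - \frac{\EE[T]}{n} \right)^2 \geq a.
\end{equation*}

Let $\beta > 1$. By \eqref{I3} and Jensen's inequality, $\EE[(T-1)^2] \geq \PP\{K = 1\}\, (n-1)^2$. For an optimal scheme $(\EE[T] - 1)^2 = o(Np\, n^2)$, and hence
\begin{equation}
\VV[T] \sim \EE\big[(T - 1)^2\big].
\label{C3}
\end{equation}
This proves \eqref{C1} in both cases. The statement about four stages is Proposition 4.

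Formula \eqref{C2} follows from \eqref{C3} and \eqref{B4} with $r = 2$. Finally, for the optimal scheme constructed in Proposition 2, formulas \eqref{B5} and \eqref{B6} and Minkowski's inequality give
\begin{equation*}
\EE\big[(T-1)^2\big]^{1/2} \leq \sqrt{Np}\, \Big( m + O\big(1 + N^{(\beta_2 - \beta)/2}\big) \Big),
\qquad m \sim n.
\end{equation*}
This yields (a) and the upper bound in (b).
\hfill $\blacksquare$

\medskip

\textbf{Remark 2.} For the binary search scheme, $T \to 1$ in $L_2$ for every $\beta > 1$ \cite{P2}. The same holds for the scheme of Proposition 4. In contrast, the right-hand side of \eqref{C2} equals $N^{1 + \beta_2 - 2\beta - o(1)}$. Thus, for $\beta_1 \leq \beta < (1 + \beta_2)/2 = 1.7715\ldots$, optimal three-stage schemes exist and have $\EE[T] \to 1$, yet all of them have $\VV[T] \to \infty$.

\medskip

We have not determined the exact loss in the range where three stages are too few.

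\medskip

\textbf{Open Question.} For $1 \leq \beta < \beta_1$, does $(\mu_3(N) - 1)/H_N$ converge, and if so, to what? For $\beta > 1$ this appears to require an analogue of Lemma 3(b) for distributions whose entropy is a fixed fraction, less than $1$, of $m$.

\end{document}
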